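# An Interior-Point Algorithm with the Optimal Sample-Complexity Exponent for Smooth Bound-Constrained Problems with Boundary-Singular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of finding an $\epsilon$-KKT point of a smooth, possibly nonconvex function subject to bound constraints is studied when only unbiased gradient estimates are available and their variance may diverge at the boundary. The variance of component $i$ may grow like $\delta_i^{-p}+\delta^{-q}$, where $\delta_i$ is the distance of variable $i$ to its bounds, $\delta=\min_i\delta_i$, and $0\le q\le p$. Complementarity is measured by products of slacks and multipliers. A single-loop interior-point algorithm is shown to succeed with probability $3/4$ using $O(\epsilon^{-\max\{4+q,\,2+p/2\}})$ samples. The constant is polynomial in the number $m$ of bounded variables and independent of the number of free variables. Examples with $m=O(\log(1/\epsilon))$ and many free variables show that no randomized algorithm has a smaller exponent. In particular, when $q=0$, the bounded-variance exponent $4$ persists exactly up to $p=4$. By contrast, the projected stochastic gradient method needs $\Omega(\epsilon^{-4-p})$ samples in the worst case, for any batch sizes, any nonincreasing projection margins, and any step sizes not exceeding the reciprocal of the gradient's Lipschitz constant.

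## 1 Introduction

Interior-point methods have recently been adapted to problems in which only stochastic gradients are available. Curtis, Kungurtsev, Robinson, and Wang [7] introduced a single-loop method for bound constraints that keeps its iterates in inner neighborhoods of the feasible region. Assuming uniformly bounded gradient errors, they proved that a stationarity measure vanishes along a subsequence almost surely. In their experiments the method often outperformed the projected stochastic gradient method (PSGM). Methods for more general constraints have followed [5, 6, 10, 13].

This work raises a basic question: when projection is cheap, what can an interior-point method provably gain? Bounded variance leaves little room for a gain. Projected methods then reach standard first-order tolerances with $O(\epsilon^{-4})$ samples [12], and this order cannot be improved [3].

We answer the question for noise that degenerates at the boundary. Such noise is typical when the variables are parameters of a distribution and gradients are estimated by likelihood ratios. For independent Bernoulli variables with means $x_i$ and a bounded cost, component $i$ of the estimator can have variance of order $1/x_i$. For exponential variables with rates $x_i$, the order is $1/x_i^2$. If the cost of a single exponential duration is observed with an error proportional to that duration, the order is $1/x^4$. In these examples the singularity affects only the component normal to the nearby face. It affects all components if, for instance, an entire gradient sample is observed only with probability $x_i$ and is then reweighted.

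The closest earlier result is due to He and Deng [13]. For conic problems, they bound the variance in the local norm of a barrier, which on a box corresponds to $(p,q)=(2,0)$. They obtain $\tilde O(\epsilon^{-4})$ samples for a related stationarity measure, under a local-norm smoothness condition that is weaker than ours on bounded sets. The use of a barrier metric to offset a diverging variance goes back to Abernethy, Hazan, and Rakhlin [1] in bandit linear optimization. Sampling on a shrunken feasible set appears in [11]. To our knowledge, earlier work does not determine how strong a singularity can be tolerated in nonconvex optimization, what stronger singularities cost, or whether PSGM is actually slower.

### 1.1 Contributions

Our results hold for objectives with Lipschitz continuous gradients (Assumption 2.1), the noise model of Assumption 2.2, and the KKT residual (2).

(i) We give an interior-point algorithm with sample complexity $O(\epsilon^{-\max\{4+q,\,2+p/2\}})$, up to a factor polynomial in $m$ (Theorem 3.5). Its new feature is that inner neighborhoods determine *where gradients are sampled*. For barrier parameter $\mu$, derivatives with respect to nearly active variables are sampled at depth of order $\sqrt\mu$, and the others at depth of order $\mu$.

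(ii) We prove lower bounds with the same exponent for all randomized algorithms that access the objective through gradient samples, when the number of free variables may grow (Theorem 4.4). If $p\le4+2q$, one bounded variable suffices and the bounds match up to constants. Otherwise we use $m=O(\log(1/\epsilon))$, and they match up to logarithmic factors.

(iii) We prove that PSGM needs $\Omega(\epsilon^{-4-p})$ samples on a problem with three variables, provided that its step sizes are at most $1/L$ and its margins do not increase (Theorem 5.3). Its parameters may be chosen adaptively.

(iv) For $q=0$, we extend the upper bound to compact convex sets with self-concordant barriers (Theorem 3.7).

The resulting exponents of $1/\epsilon$ are as follows.

| Noise | Optimal exponent | Lower bound for PSGM |
|---|---|---|
| $q=0$, $0\le p\le4$ | $4$ | $4+p$ |
| $q=0$, $p>4$ | $2+p/2$ | $4+p$ |
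| $0<q<p$ | $\max\{4+q,\,2+p/2\}$ | $4+p$ |
| $q=p$ | $4+p$ | $4+p$ |

Thus the exponent $4+p$ can be improved exactly when the singularity is stronger in the normal direction than in the others, and an interior-point method achieves the full improvement.

Our work has two main limitations. We do not optimize the dependence on $m$, so the comparison with PSGM concerns small $\epsilon$ at fixed $m$. Also, our guarantees are not claimed for the norm of the projected gradient, which measures complementarity differently from (2).

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean, and $\mathrm{proj}_{\mathcal S}$ is the projection onto a closed convex set $\mathcal S$. The letters $c$ and $C$ denote positive constants whose values may change between occurrences. A constant is *absolute* if it depends on no problem parameter or dimension. Auxiliary symbols introduced in Sections 3–5 are local to their sections unless stated otherwise.

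### 1.3 Organization

Section 2 states the problem and the algorithm, and Section 3 analyzes the algorithm. Section 4 proves the lower bounds for all algorithms. Section 5 treats PSGM, and Section 6 concludes.

## 2 Algorithm

We consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad x\in\mathcal B:=[l,u],\tag{1}$$
where bounds may be infinite and $m\ge1$ variables have at least one finite bound. Following [7], let
$$\mathcal N(\theta):=\{x:\ l_i+\theta\le x_i\le u_i-\theta\ \text{ for all } i\}.$$
We scale the problem so that $u_i-l_i\ge1$ for all $i$, and we take an initial point $x_1\in\mathcal N(1/2)$.

**Assumption 2.1.** The function $f$ is continuously differentiable on a neighborhood of $\mathcal B$. For some $L,\Delta>0$, its gradient is $L$-Lipschitz on $\mathcal B$ and $f(x_1)-\inf_{\mathcal B}f\le\Delta$.

We use the standard criticality measure [4]
$$\chi(x):=\max\{-\nabla f(x)^Th:\ x+h\in\mathcal B,\ \|h\|\le1\}.$$
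By Lagrangian duality, it is the smallest KKT residual at $x$:
$$\chi(x)=\min_{y,z\ge0}\ \big\{\|\nabla f(x)-y+z\|+y^T(x-l)+z^T(u-x)\big\},\tag{2}$$
where multipliers of infinite bounds are zero. We call $x\in\mathcal B$ an *$\epsilon$-KKT point* if $\chi(x)\le\epsilon$.

To describe the noise, define
$$\delta_i(x):=\min\{1,\ x_i-l_i,\ u_i-x_i\},\qquad \delta(x):=\min_i\delta_i(x),\qquad D(x):=\mathrm{diag}(\delta_i(x)).$$

**Assumption 2.2.** There are $\sigma>0$ and $0\le q\le p$ with the following property. Given the history $\mathcal F$, a sample $G$ requested at a point $x\in\mathrm{int}\,\mathcal B$ satisfies $\mathbb E[G\mid\mathcal F]=\nabla f(x)$ and
$$\sum_{i=1}^n\min\{\delta_i(x)^p,\delta(x)^q\}\ \mathbb E\big[(G_i-\partial_if(x))^2\mid\mathcal F\big]\le\sigma^2 .$$

The case $p=q=0$ is bounded variance. The case $q=p$ bounds the total variance by $\sigma^2\delta(x)^{-p}$. Throughout, we write
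$$\tau:=\max\{q,\ p/2-2\},\qquad\text{so that}\qquad 4+\tau=\max\{4+q,\ 2+p/2\}.$$

Let $B(x):=-\sum_{l_i>-\infty}\log(x_i-l_i)-\sum_{u_i<\infty}\log(u_i-x_i)$ and $\phi(x,\mu):=f(x)+\mu B(x)$. Our algorithm takes truncated affine-scaling steps [8] on $\phi$.

**Algorithm 1** (interior-point method with two sampling depths). Given $\{\mu_k\}$, $\{\theta_k\}$, and $\{\alpha_k\}$, for $k=1,2,\dots$:

1. Draw a sample $G'_k$ at $\mathrm{proj}_{\mathcal N(\theta_k^2)}(x_k)$ and a sample $G''_k$ at $\mathrm{proj}_{\mathcal N(\theta_k)}(x_k)$.
2. For each $i$, set $g_{k,i}\gets G'_{k,i}$ if $\delta_i(x_k)\ge\theta_k$, and $g_{k,i}\gets G''_{k,i}$ otherwise.
3. Set $Q_k\gets D(x_k)(g_k+\mu_k\nabla B(x_k))$ and $\gamma_k\gets\min\{1,\ 1/(2\alpha_k\|Q_k\|)\}$.
4. Set $x_{k+1}\gets x_k-\gamma_k\alpha_kD(x_k)Q_k$.

**Parameter Rule 2.1.** Given prescribed tolerances $\epsilon_k\in(0,L]$, set
$$\mu_k=\frac{\epsilon_k}{5m},\qquad\theta_k^2=\frac{\mu_k}{32L\sqrt m},\qquad V_k=2\sigma^2\theta_k^{-2\tau},\qquad\alpha_k=\min\Big\{\frac1{16L},\ \frac{\mu_k\theta_k^2}{200V_k}\Big\}.$$

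**Remark 2.1.** The step multiplies an error in component $i$ by $\delta_i^2$. The variance of that component therefore enters the analysis with weight $L\delta_i^4$ through the curvature of $f$, and with weight $\mu\delta_i^2$ through the curvature of the barrier. The first weight offsets singularities up to $p=4$. The second is no larger as long as $\delta_i\ge\sqrt{\mu/L}$. Closer to the bound, $\partial_if$ is needed only to accuracy $\mu/\delta_i\ge\sqrt{\mu L}$, so it can be measured at depth about $\sqrt{\mu/L}$ instead. For $q=0$, the same parameters serve for all $p\in[0,4]$.

## 3 Convergence Analyses

Assumptions 2.1 and 2.2 and Parameter Rule 2.1 hold in Sections 3.1 and 3.2.

### 3.1 Preliminary Results

Fix an iteration and drop its index. Write $D=D(x)$ and $r:=D\nabla_x\phi(x,\mu)$. Expectations in this subsection are conditional on the history at the start of the iteration.

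Our first lemma shows that a small scaled gradient certifies a small KKT residual.

**Lemma 3.1.** *If $\|r\|\le\mu$, then $\chi(x)\le5m\mu$.*

*Proof.* Let $x+h\in\mathcal B$ with $\|h\|\le1$. Then
$$-\nabla f(x)^Th=\mu\nabla B(x)^Th-\sum_i r_ih_i/\delta_i .$$
Consider a finite bound with slack $a$, and let $e\ge-a$ be the change in this slack under $h$. The bound contributes $-\mu e/a\le\mu$ to the first term.

The indices with $\delta_i=1$ contribute at most $\|r\|\|h\|\le\mu$ to the second term. For any other index, $\delta_i$ is the slack $a$ of one of its bounds, and $|h_i|=|e|$. The two contributions associated with that bound total at most $\mu(|e|-e)/a\le2\mu$. Hence $\chi(x)\le(3m+1)\mu$. ∎

The next lemma keeps the two sources of curvature separate.

**Lemma 3.2.** *If $\|s\|\le1/2$, then $x-Ds\in\mathrm{int}\,\mathcal B$ and*
$$\phi(x-Ds,\mu)\le\phi(x,\mu)-r^Ts+\tfrac L2\|Ds\|^2+2\mu\|s\|^2.$$

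*Proof.* Each of the at most two slacks of variable $i$ changes by a relative amount of at most $|s_i|\le1/2$. Apply $-\log(1+t)\le-t+t^2$, valid for $|t|\le1/2$, to the barrier terms, and apply the Lipschitz continuity of $\nabla f$ to the objective. ∎

Since $\|\gamma\alpha Q\|\le1/2$, all iterates are interior. We now bound the error of the estimator.

**Lemma 3.3.** *One has $Q=r+\beta+\xi$, where $\beta:=\mathbb EQ-r$, $\mathbb E\xi=0$, and*
$$\|\beta\|\le\mu/16,\qquad\mathbb E\|D\xi\|^2\le V,\qquad\mathbb E\|\xi\|^2\le V/\theta^2.$$

*Proof.* Let $I:=\{i:\delta_i(x)\ge\theta\}$, and let $x'$ and $x''$ be the two sample points. Then $\|x'-x\|\le\sqrt m\,\theta^2$ and $\|x''-x\|\le\sqrt m\,\theta$. Since $\delta_i\le1$ on $I$ and $\delta_i<\theta$ off $I$,
$$\|\beta\|\le L\sqrt m\,\theta^2+\theta\cdot L\sqrt m\,\theta=\mu/16 .$$

Let $j\in\{2,4\}$. We have $\delta(x')\ge\theta^2$, and $\delta_i(x')=\delta_i(x)$ for $i\in I$. Assumption 2.2 therefore gives
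$$\sum_{i\in I}\delta_i^j\,\mathrm{Var}(G'_i)\le\sigma^2\max_{\theta\le t\le1}t^j\max\{t^{-p},\theta^{-2q}\}\le\sigma^2\max\{\theta^{j-p},\theta^{-2q}\}.$$
At $x''$, every weight in Assumption 2.2 is at least $\theta^p$, because $q\le p$. Hence
$$\sum_{i\notin I}\delta_i^j\,\mathrm{Var}(G''_i)\le\sigma^2\theta^{j-p}.$$
Adding these bounds proves the claim for $D\xi$ when $j=4$, and the claim for $\xi$ when $j=2$. ∎

The truncation factor $\gamma$ depends on the samples, so it introduces a further bias. The next lemma controls this bias using only second moments.

**Lemma 3.4.** *The next iterate $x_+$ satisfies*
$$\mathbb E\,\phi(x_+,\mu)-\phi(x,\mu)\le-\tfrac12\alpha\mu^2\,\mathbf 1\{\|r\|>\mu\}+\tfrac1{32}\alpha\mu^2.$$

*Proof.* Let $R:=1/(2\alpha)$, and let $\Pi$ be the projection onto the ball of radius $R$ about the origin. Then $x_+=x-Ds$ with $s=\alpha\Pi(Q)$. The parameter rule gives $\mu\le L/5$, and hence $L/2+2\mu\le L$ and $R\ge40\mu$. It also gives $L/2\le\mu/\theta^2$. By Lemma 3.3,
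$$\mathbb E\|\xi\|^2\le\frac{\mu R}{100},\qquad\alpha\Big(\frac L2\mathbb E\|D\xi\|^2+2\mu\,\mathbb E\|\xi\|^2\Big)\le\frac{3\alpha\mu V}{\theta^2}\le\frac{\mu^2}{64}.\tag{3}$$

Suppose first that $\|r\|\le R/2$. Then $\|r+\beta\|\le3R/4$, so
$$\|\Pi(Q)-Q\|\le\max\{0,\|\xi\|-R/4\}\le\|\xi\|^2/R .$$
Thus $\|\mathbb E\,\Pi(Q)-r\|\le3\mu/32$. Using Lemma 3.2, $\gamma\le1$, $D\preceq I$, and (3),
$$\begin{aligned}
\mathbb E\,\phi(x_+,\mu)-\phi(x,\mu)&\le\alpha\Big(-\|r\|^2+\tfrac3{32}\mu\|r\|+\tfrac1{16}\big(\|r\|+\tfrac\mu{16}\big)^2+\tfrac1{64}\mu^2\Big)\\
&\le-\tfrac12\alpha\|r\|^2+\tfrac1{32}\alpha\mu^2 .
\end{aligned}$$

Now suppose that $\|r\|>R/2$. Since $\Pi$ is nonexpansive and $\|\beta\|+\mathbb E\|\xi\|\le R/4$,
$$r^T\mathbb E\,\Pi(Q)\ge r^T\Pi(r)-\|r\|R/4\ge\|r\|R/4\ge R^2/8 .$$
The quadratic terms in Lemma 3.2 total at most $\alpha^2LR^2\le\alpha R^2/16$. The expected change is therefore at most $-\alpha R^2/16\le-\alpha\mu^2$. ∎

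### 3.2 Bound-Constrained Setting

We now prove our upper bound.

**Theorem 3.5.** *Suppose that Assumptions 2.1 and 2.2 hold and that Algorithm 1 uses Parameter Rule 2.1 with $\epsilon_k=\epsilon\le L$ for all $k$. Let $K:=\lceil32\Delta/(\alpha\mu^2)\rceil$, and suppose that $\epsilon\log(1+K)\le\Delta$, as is true for all small $\epsilon$. Then an iterate chosen uniformly from $x_1,\dots,x_K$ is an $\epsilon$-KKT point with probability at least $3/4$. The number of samples is at most*
$$2K\le2+C\left(\frac{m^2\Delta L}{\epsilon^2}+m^{(9+3\tau)/2}\,\frac{\Delta L\sigma^2}{\epsilon^4}\Big(\frac L\epsilon\Big)^{\tau}\right),$$
*where $C$ depends only on $\tau$.*

*Proof.* Every step has length at most $1/2$, and every initial slack is at least $1/2$. Hence no slack grows by more than a factor $1+K$ in $K$ steps, and
$$\phi(x_1,\mu)-\phi(x_{K+1},\mu)\le\Delta+2m\mu\log(1+K)\le2\Delta .$$
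Summing Lemma 3.4 gives
$$\frac1K\sum_{k=1}^K\mathbb P[\|r_k\|>\mu]\le\frac{4\Delta}{K\alpha\mu^2}+\frac1{16}<\frac14 .$$
The first claim follows from Lemma 3.1. Substituting the parameters into $K$ gives the second. ∎

Vanishing parameter sequences give an almost-sure guarantee of the kind proved in [7], now with a rate.

**Corollary 3.6.** *Suppose that Assumptions 2.1 and 2.2 hold and that every bounded variable has two finite bounds. If Parameter Rule 2.1 is used with $\epsilon_k=Lk^{-1/(4+\tau)}$, then almost surely $\chi(x_k)\le\epsilon_k$ for infinitely many $k$.*

*Proof.* Here $B$ is bounded below, so after adding a constant we may assume $B\ge0$. Decreasing $\mu$ then does not increase $\phi$. Fix $k_0$, and let $k_*$ be the first $k\ge k_0$ with $\|r_k\|\le\mu_k$. The iterate $x_{k_0}$ lies in a fixed compact subset of $\mathrm{int}\,\mathcal B$, so Lemma 3.4 gives
$$\tfrac{15}{32}\sum_{k\ge k_0}\alpha_k\mu_k^2\,\mathbb P[k_*>k]\le\mathbb E\,\phi(x_{k_0},\mu_{k_0})-\inf_{\mathcal B}f<\infty .$$
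Since $\alpha_k\mu_k^2\ge c/k$, it follows that $\mathbb P[k_*=\infty]=0$. Apply Lemma 3.1. ∎

### 3.3 General Convex Sets

Replace $\mathcal B$ by a compact convex set $\mathcal K$, and let $B$ be a $\nu$-self-concordant barrier for $\mathcal K$ with minimizer $x_1$. Suppose that $\mathcal K$ lies between the balls about $x_1$ of radii $r_{\rm in}\le1$ and $r_{\rm out}$. Set
$$D(x):=(I+\nabla^2B(x))^{-1/2},\qquad\kappa:=4\nu r_{\rm out}/r_{\rm in}.$$

We modify the algorithm as follows. In Parameter Rule 2.1, take $q=0$, $\mu=\epsilon/(5\nu)$, and $\theta^2=\mu/(32L\kappa)$. Draw $G'$ at $x$ and $G''$ at $x'':=x+(4\nu\theta/r_{\rm in})(x_1-x)$. Set $g:=EG'+(I-E)G''$, where $E$ is the orthogonal projector onto the eigenspaces of $D(x)$ with eigenvalues at least $\theta$.

**Theorem 3.7.** *Suppose that Assumption 2.1 holds on $\mathcal K$ and that the samples are conditionally unbiased with $\mathbb E[\|D(x)^{p/2}(G-\nabla f(x))\|^2\mid\mathcal F]\le\sigma^2$. For all small $\epsilon$, the modified algorithm yields a point with $\chi\le\epsilon$ with probability at least $3/4$ using $O(\epsilon^{-\max\{4,\,2+p/2\}})$ samples. The constant depends on $(L,\Delta,\sigma,p)$ and polynomially on $(\nu,\kappa)$.*

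*Proof.* Write $\|h\|_x^2:=h^T\nabla^2B(x)h$. We use the following standard facts [14, Sections 4.1–4.2] for an interior point $x$.

- (a) If $\|h\|_x\le1/2$, then $x+h$ is interior and $B(x+h)\le B(x)+\nabla B(x)^Th+\|h\|_x^2$.
- (b) If $x+h$ is interior, then $(\nabla B(x+h)-\nabla B(x))^Th\ge\|h\|_x^2/(1+\|h\|_x)$.
- (c) If $x+h\in\mathcal K$, then $\nabla B(x)^Th\le\nu$.
- (d) If $x\pm h\in\mathcal K$, then $\|h\|_x\le3\nu$.

Lemma 3.2 follows from (a), since $\|Ds\|_x\le\|s\|$.

For Lemma 3.1, let $x+h\in\mathcal K$ with $\|h\|\le1$. Applying (b) to $h/2$ and (c) at $x+h/2$ gives $\nabla B(x)^Th+\|h\|_x\le2\nu+2$. Hence $\|r\|\le\mu$ implies
$$-\nabla f(x)^Th\le\mu\big(\nabla B(x)^Th+\|h\|+\|h\|_x\big)\le5\nu\mu=\epsilon .$$

For Lemma 3.3, note that $\|x''-x\|\le\kappa\theta$ and $\|D(I-E)\|\le\theta$. Thus $\|\beta\|\le L\kappa\theta^2\le\mu/16$. The ball of radius $4\nu\theta$ about $x''$ lies in $\mathcal K$, so (d) gives $D(x'')\succeq\theta I$. The total variance of $G''$ is therefore at most $\sigma^2\theta^{-p}$. The ranges of $E$ and $I-E$ are orthogonal and invariant under $D$, so for $j\in\{2,4\}$,
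$$\mathbb E\|D^{j/2}(g-\mathbb Eg)\|^2\le\sigma^2\max\{1,\theta^{j-p}\}+\sigma^2\theta^{j-p}.$$
This proves Lemma 3.3. The proof of Lemma 3.4 now applies unchanged. Since $B\ge B(x_1)$, summing it as in Theorem 3.5 completes the proof. ∎

## 4 Lower Bounds for All Algorithms

In this section, an *algorithm* is any randomized rule that knows the box and all constants, requests gradient samples at adaptively chosen interior points, and returns a feasible point.

We construct a function whose approximate stationary points must reproduce $T$ hidden vectors. Exact gradient components only confirm a nearly correct guess. All other information passes through a low-dimensional block $w$, concerns one hidden vector at a time, and comes from a term of bounded size. The bounded size is what allows us to confine this term to a thin layer near the boundary.

### 4.1 A Family of Hard Functions

Let $T\le2^d$. A volume argument gives points $a_1,\dots,a_T\in\mathbb R^d$ with $\|a_j\|\le20$ and pairwise distances at least $10$. The hidden vectors are $b_j:=a_j+s_j$, where $s_j\in\{\pm d^{-1/2}\}^d$. We use four fixed functions.

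- $A(v):=\cos^2(\pi\|v\|)$ for $\|v\|\le1/2$, and $A(v):=0$ otherwise. Its gradient is $2\pi^2$-Lipschitz, and $\|\nabla A\|^2=4\pi^2A(1-A)$.
- $\zeta(t):=\exp(-1/(t-1))$ for $t>1$, and $\zeta(t):=0$ otherwise.
- $\rho$ is the Moreau envelope, with parameter $1$, of the distance to the ball of radius $22$ about the origin. It is convex, vanishes on that ball, and has a $1$-Lipschitz gradient. Also, $\|v\|-22.5\le\rho(v)\le\|v\|$.
- $\psi$ is smooth and nonincreasing, with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$, and $|\psi'|\le2$.

For $z\in\mathbb R$, $w\in\mathbb R^d$, and $y=(y_1,\dots,y_T)\in(\mathbb R^d)^T$, define
$$A_j:=A(y_j-b_j),\qquad g_j:=\zeta(\|w-a_j\|^2)+\zeta(1+\|y_j-w\|^2),\qquad h_j:=-\kappa A\big((w-b_j)/8\big),$$
$$P:=\sum_{j=1}^T g_j\,(1-A_j)\prod_{i<j}A_i,$$
$$F(z,w,y):=M\sum_j(1-A_j)+P+\rho(w)+\sum_j\rho(y_j)+\psi(z)\sum_jh_j .\tag{4}$$
The absolute constants $\kappa\in(0,1/3]$ and $M>0$ are chosen in Lemma 4.2. The term $P$ selects the first block that is not yet correct, draws $w$ toward $a_j$, and couples $y_j$ to $w$. The well $h_j$ then leads both to $b_j$. The wells are nonzero only in the disjoint balls $\|w-a_j\|<5$.

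We first show that $P$ is smooth uniformly in $T$, and that it is close to a single $g_j$ when all $A_i$ are close to $0$ or $1$. Let $\eta^2:=\sum_iA_i(1-A_i)$.

**Lemma 4.1.** *There is an absolute constant $C$ such that $0\le P\le2$, $\|\nabla P\|\le C$, and $\nabla P$ is $C$-Lipschitz. If $\eta\le1$ and $j$ is the first index with $A_j<1/2$, then $\|\nabla P-\nabla g_j\|\le C\eta$.*

*Proof.* Each $g_j$ takes values in $[0,2]$, and its gradient and Hessian have norms bounded by an absolute constant. Let $Z_1,\dots,Z_T$ be independent Bernoulli variables with means $A_i$. Let $J$ be the first index with $Z_J=0$, and put $g_J:=0$ if there is none. Then $P=\mathbb E\,g_J$.

Use dots for derivatives along a line with unit direction $v$, and let $v_i$ be the $y_i$-block of $v$. Define
$$S_i:=\frac{\dot A_i(Z_i-A_i)}{A_i(1-A_i)},\qquad S:=\sum_iS_i,$$
with $S_i:=0$ if $A_i\in\{0,1\}$, in which case $\dot A_i=0$. The $S_i$ are independent and centered, and $\mathbb ES_i^2\le4\pi^2\|v_i\|^2$. Hence $\mathbb ES^2=\sum_i\mathbb ES_i^2\le4\pi^2$.

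Since $P$ is affine in each $A_i$, differentiation gives $\dot P=\mathbb E\,\dot g_J+\mathbb E[g_JS]$ and, almost everywhere on the line,
$$\ddot P=\mathbb E\,\ddot g_J+2\,\mathbb E[\dot g_JS]+\mathbb E\Big[g_J\Big(S^2-\sum_iS_i^2\Big)\Big]+\sum_i\ddot A_i\frac{\partial P}{\partial A_i}.$$
We have $|\partial P/\partial A_i|\le2$ and $\sum_i|\ddot A_i|\le2\pi^2$, so $\dot P$ and $\ddot P$ are bounded by absolute constants. As $\nabla P$ is locally Lipschitz, the first claim follows.

For the second claim, $\mathbb P[J\ne j]\le\sum_{i<j}(1-A_i)+A_j\le2\eta^2$. Since $\mathbb ES=0$,
$$\dot P-\dot g_j=\mathbb E[\dot g_J-\dot g_j]+\mathbb E[(g_J-g_j)S],$$
and the Cauchy–Schwarz inequality bounds this by $C\eta$ in absolute value. ∎

We say that a point *hits* $j$ if $\|y_j-b_j\|<1/2$. The next lemma shows that approximate stationary points hit every index.

**Lemma 4.2.** *There are absolute constants $\kappa$, $M$, $c_0\in(0,1]$, and $C_0\ge1$ with the following properties.*

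*(a) $\nabla F$ is $C_0$-Lipschitz, $\partial_zF\ge0$, and $F(z,w,0)-\inf F\le C_0T+\|w\|$.*

*(b) If $z\le1$ and $(z,w,y)$ fails to hit some index, then $\nabla F^Te\le-c_0$ for some $e$ with $\|e\|\le1$. The $z$-component of $e$ is zero, and its $w$-block is $t(b_j-w)$ for some $j$ and some $t\in[0,1]$.*

*Proof.* Once $\kappa$ and $M$ are fixed, part (a) follows from Lemma 4.1, the block separability of $\sum_jA_j$ and $\sum_j\rho(y_j)$, the disjointness of the wells, and $\psi'h_j\ge0$.

For (b), suppose first that $\eta\le\eta_0$, where $\eta_0\le1$ is chosen below. Some $A_i$ is zero, so there is a first $j$ with $A_j<1/2$. For this index, $\|y_j-b_j\|>1/4$. Let $v$ have $w$-block $b_j-w$, $y_j$-block $b_j-y_j$, and all other components zero. Put $e:=v/\max\{1,\|v\|\}$.

Along $e$, each of $M(1-A_j)$, $\rho(w)$, $\rho(y_j)$, $h_j$, and the two terms of $g_j$ has a nonpositive derivative. For the first term of $g_j$, this holds because $\zeta'=0$ on $[0,1]$ and
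$$(w-a_j)^T(b_j-w)\le-\|w-a_j\|\big(\|w-a_j\|-1\big).$$
At least one of these derivatives is bounded away from zero.

1. Suppose $\|v\|\ge100$. By convexity, the derivative of $\rho(w)+\rho(y_j)$ along $v$ is at most $-\rho(w)-\rho(y_j)\le87-\|v\|$. Along $e$, it is at most $-0.13$.
2. Suppose $\|v\|<100$ and $\|w-b_j\|\ge3$. Then $\|w-a_j\|\in[2,101]$. The first term of $g_j$ has derivative at most $-c_1$, for an absolute $c_1\in(0,0.13]$.
3. Suppose $\|v\|<100$ and $\|w-b_j\|\in[1/8,3)$. Then $h_j$ has derivative at most $-c\kappa$.
4. Suppose $\|v\|<100$ and $\|w-b_j\|<1/8$. Then $\|y_j-w\|\in[1/8,101]$, and the second term of $g_j$ has derivative at most $-c$.

The other wells vanish near $w$ in cases 3 and 4. In cases 1 and 2 they contribute at most $\kappa$. Choose $\kappa:=c_1/2$. If $\nabla P$ is replaced by $\nabla g_j$, the derivative of $F$ along $e$ is then at most $-2c_0$, for an absolute $c_0\in(0,1]$ that does not depend on $M$. By Lemma 4.1, choosing $\eta_0$ with $C\eta_0\le c_0$ gives $\nabla F^Te\le-c_0$.

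Now suppose that $\eta>\eta_0$. Let $e$ be the unit vector along $\nabla\sum_jA_j$, a gradient of norm $2\pi\eta$. Its only nonzero blocks are blocks $y_j$ with $\|y_j\|<22$, where $\nabla\rho=0$. Hence $\nabla F^Te\le-2\pi M\eta_0+C$, which is at most $-1$ for a large absolute $M$. ∎

### 4.2 Information Bound

Let $\Lambda\ge1$, and take $d:=100+\lceil16\log(T\Lambda)\rceil$, so that $T\le2^d$. Define the disjoint sets
$$U_j:=\{(z,w,y):\ z<2,\ \|w-a_j\|<5\}.$$
Consider the oracle that returns $\nabla F$ and, at queries in $\bigcup_jU_j$, adds independent $N(0,\Lambda/(d+1))$ noise to each of the $d+1$ components $(z,w)$. The following argument is of the usual Fano type; compare [2].

**Lemma 4.3.** *Let the $s_j$ be independent and uniform. An algorithm that makes at most $N\le T\Lambda/256$ queries to this oracle returns a point that hits every index with probability at most $1/2$.*

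*Proof.* Fix the algorithm's random seed, and regard its output as a final, unanswered query. Let $n_0:=\lfloor\Lambda/128\rfloor$. Let $E_j$ be the event that some query hits $j$ and that at most $n_0$ of the queries before the first such hit lie in $U_j$. We claim that $\mathbb P[E_j]\le1/4$.

Condition on $s_i$ for all $i\ne j$. Consider two modified experiments, in both of which $A_j$ is replaced by zero in (4). In the first, with law $\mathbb P'$, the term $\nabla(\psi h_j)$ is included only in the answers to the first $n_0$ queries in $U_j$. In the second, with law $\mathbb Q$, it is never included. Both are joint laws of $s_j$ and the answers.

At a query that does not hit $j$, both $A_j$ and $\nabla A_j$ vanish. With common noise, the true experiment and the first modified one therefore make the same queries up to and including the first query that either hits $j$ or is the $(n_0+1)$st in $U_j$. These queries determine whether $E_j$ occurs, so $\mathbb P[E_j]=\mathbb P'[E_j]$.

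Under $\mathbb Q$, the queries are independent of $s_j$. Two values of $s_j$ that are hit by the same point differ in fewer than $d/4$ signs. By Hoeffding's inequality, a fixed point hits $j$ with probability at most $\exp(-d/8)$. Thus
$$\mathbb Q[E_j]\le(N+1)\exp(-d/8)\le\exp(-d/16).$$
Since $\|\nabla(\psi h_j)\|\le3\kappa\le1$, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb Q)\le\frac{n_0(d+1)}{2\Lambda}\le\frac d{128}.$$
The data-processing bound $\mathbb P'[E_j]\log(1/\mathbb Q[E_j])\le\mathrm{KL}(\mathbb P'\|\mathbb Q)+\log2$ now yields $\mathbb P'[E_j]\le1/8+16(\log2)/d\le1/4$, as claimed.

Suppose that the output hits every index. For each $j$ such that $E_j$ fails, more than $\Lambda/128$ answered queries lie in $U_j$. As the $U_j$ are disjoint, more than $T/2$ of the events $E_j$ must occur. By Markov's inequality, this has probability at most $1/2$. ∎

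We now place $F$ near the boundary in two ways, one for each term of the exponent.

**Theorem 4.4.** *Fix $L,\Delta,\sigma>0$ and $0\le q\le p$, and let $\bar L:=\min\{L,\Delta\}$. There is $c>0$, depending only on $(p,q)$, such that the following holds for all sufficiently small $\epsilon$ in each of the cases*

*(a) $\tau'=q$, with $m=1$;*

*(b) $\tau'=p/2-2$, with $m=O(\log(1/\epsilon))$.*

*There is a box $[0,1]^m\times\mathbb R^{n-m}$, with $n$ polynomial in $1/\epsilon$, on which every algorithm using at most*
$$c\,\frac{\Delta\bar L\sigma^2}{\epsilon^4}\Big(\frac{\bar L}\epsilon\Big)^{\tau'}$$
*samples fails to return an $\epsilon$-KKT point, with probability at least $1/2$, on some instance satisfying Assumptions 2.1 and 2.2. The noise in these instances is Gaussian, with a law that depends only on the query point.*

*Proof.* Let $\lambda:=\bar L/C_0$. At the initial point, the bounded variables equal $1/2$ and the free variables equal zero. In each case we choose a length scale $\ell$, set $T:=\lfloor\Delta/(2C_0\lambda\ell^2)\rfloor$, and multiply the noise of Lemma 4.3 by $\lambda\ell$. By Lemma 4.2(a), the objectives below have $L$-Lipschitz gradients.

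(a) Let $\ell:=2\epsilon/(c_0\lambda)$. The bounded variable is $x^0:=\ell z\in[0,1]$, and the free variables are $\ell w$ and $\ell y$. Set
$$f:=\lambda x^0+\lambda\ell^2F(z,w,y),\qquad\Lambda:=\frac{\sigma^2}{(2\ell)^q\lambda^2\ell^2}.$$
The initial gap is at most $\lambda/2+\lambda\ell^2C_0T\le\Delta$. Noise occurs only where $\delta(x)<2\ell$, so Assumption 2.2 holds.

If $z\ge1$, then moving $x^0$ to zero shows that $\chi\ge\lambda\ell>\epsilon$. If $z<1$ and some index is not hit, then the direction $e$ of Lemma 4.2 involves only free variables and gives $\chi\ge\lambda\ell c_0=2\epsilon$.

(b) Let $\ell^2:=2\epsilon/(c_0\lambda)$. The $m=d$ bounded variables are $\ell(w_i+30)\in[0,1]$, and the free variables are $\ell y$. Set
$$f:=\lambda\ell^2F(0,w,y),\qquad\Lambda:=\frac{\sigma^2}{(55\ell)^p\lambda^2\ell^2},$$
and discard the $z$-component of the oracle. For small $\epsilon$, the initial gap is at most $\lambda\ell^2C_0T+\lambda\ell\sqrt d\le\Delta$. Noise affects only the bounded variables, and only when all of them lie in $[5\ell,55\ell]$. So Assumption 2.2 holds.

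If some index is not hit, then the displacement $\ell e$ is feasible, because its $w$-block moves part of the way toward the feasible value $b_j$. It has norm at most $1$, so $\chi\ge\lambda\ell^2c_0=2\epsilon$.

In both cases every $\epsilon$-KKT point hits all indices. For small $\epsilon$, we have $T,\Lambda\ge1$ and $d=O(\log(1/\epsilon))$, and $T\Lambda/256$ is at least the stated number of samples. By Lemma 4.3, the failure probability averaged over $s_1,\dots,s_T$ is at least $1/2$. Some choice of these vectors attains it. ∎

For $q=0$, case (a) has the order $\epsilon^{-4}$ established by Arjevani et al. [3]. When $L\le\Delta$, Theorem 4.4 matches the stochastic term of Theorem 3.5 in each of $\Delta$, $L$, $\sigma$, and $\epsilon$, apart from the factor that depends on $m$.

## 5 Obstacles for a Projection-Based Algorithm

We now consider PSGM, in the form
$$x_{k+1}=\mathrm{proj}_{\mathcal N(\theta_k)}(x_k-\alpha_k\bar G_k),\qquad0<\alpha_k\le1/L,\qquad\tfrac12\ge\theta_1\ge\theta_2\ge\dots\ge0,\tag{5}$$
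where $\bar G_k$ is the average of $b_k$ samples at $x_k$. The values $(\alpha_k,\theta_k,b_k)$ may depend on everything observed before iteration $k$. Our oracle is defined on the closed box, so $\theta_k=0$ is allowed.

In our example, noise in a nearly active variable pushes a free variable uphill, much as in a Brownian ratchet [15]. The noise law depends on the history. Assumption 2.2 permits this, as does the conditional noise model of [7]. Iteration-dependent noise is also used in the lower bounds for the stochastic gradient method in [9].

Let $\mathcal B=[0,1]^2\times\mathbb R$ with initial point $(\frac12,\frac12,0)$. With $\psi$ as in Section 4, define
$$H(s,t):=4\psi(|s|-2)\big(s\sin t-\tfrac12\sin2t\big),\qquad M:=1+\sup\|\nabla H\|,$$
$$\omega(t):=2M\big(\tfrac\pi2+\arctan t\big),\qquad\Gamma(t):=\int_0^t\psi(t'-T+1)\,dt',$$
$$F(s,z,t):=\tfrac M2(s-5)^2+H(s,t)-\Gamma(t)+(1-\psi(z))\,\omega(t).$$
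Note that $\Gamma(t)=t$ for $t\le T$, that $\Gamma\le T+1$, and that $0\le\Gamma'\le1$. We set
$$x=\ell\,(s+S+3,\ z,\ t),\qquad f:=\lambda\ell z+\lambda\ell^2F,\qquad\ell:=\frac{2\epsilon}\lambda,\qquad T:=\frac\Delta{4\lambda\ell^2}.$$

The absolute constant $S\ge20$ is fixed below. We then take $\lambda$ small, depending on $(L,\Delta)$, and finally take $\epsilon$ small. The Hessian of $F$ is bounded by an absolute constant, and the initial gap is at most $\lambda/2+\lambda M/8+\lambda\ell^2(T+C)$. So Assumption 2.1 holds.

**Lemma 5.1.** *No feasible point with $t\le T$ is an $\epsilon$-KKT point.*

*Proof.* If $z\ge1$, then $\partial_zF\ge0$, and moving the second variable to zero gives $\chi\ge\lambda\ell=2\epsilon$. If $z<1$ and $|s|\ge4$, then $\partial_tF=-1$, so again $\chi\ge2\epsilon$. If $|s|<4$, then $\partial_sF\le-1$. The first variable can then be increased by $3/4$, so $\chi\ge3\epsilon/2$. ∎

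Without noise or projection, (5) is a gradient step on $F$ in the variables $(s,t)$, with step size $h:=\lambda\alpha_k\le\lambda/L$. The choice of $\lambda$ makes $h$ smaller than any required absolute constant.

Let $v:=s-2\cos t$. For $|v|\le1/2$ one has $\partial_tH=4(1+v\cos t)\ge2$, and hence
$$\partial_tF\ge1\quad\text{whenever }|v|\le\tfrac12 .\tag{6}$$
Let $W\ge0$ be an even $C^2$ function with $W(v)=1+|v|-\exp(-|v|)$ for $|v|\ge1/4$. Let $C_1$ be an absolute bound on $|\partial_tF|$ everywhere and on $|\partial_sF|+2|\partial_tF|$ for $|s|\le3$. Define the potential
$$U:=t+\gamma W(v),\qquad\gamma:=\frac1{C_1\sup|W'|},$$
and fix $S\ge20$ so that $\gamma(M(S-5)-2C_1)\ge C_1$.

Call iteration $k$ *late* if $\theta_k<2\ell$. The oracle is exact except in late iterations with $|s|\le S$ and $|v|>1/2$. In those iterations, let
$$\Lambda:=\frac{\sigma^2}{((2S+3)\ell)^p\lambda^2\ell^2},\qquad a:=\min\Big\{\frac{h\sqrt\Lambda}{b_k},\ \frac1{32\sqrt{b_k}}\Big\}.$$
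Each sample has an error only in its first component. This error has a fair random sign and contributes $\pm a$ to the update of $s$. Once the accumulated contribution reaches $1/16$ in absolute value, the remaining samples in the batch are exact. Every error has magnitude at most $\lambda\ell\sqrt\Lambda$, and $\delta_1(x)\le(2S+3)\ell$. So Assumption 2.2 holds for every $q\in[0,p]$.

Let $Z$ be the total contribution of the batch. By Kolmogorov's inequality, the threshold is reached with probability at most $256b_ka^2\le1/4$. Therefore, conditionally on the past,
$$\mathbb EZ=0,\qquad|Z|\le\tfrac18,\qquad\mathbb EZ^2\ge\tfrac34\min\{h^2\Lambda/b_k,\ 2^{-10}\}.\tag{7}$$

**Lemma 5.2.** *There are absolute constants $\beta,C_2>0$ such that, in each late iteration, the conditional expectation of $\exp(\beta(U_{k+1}-U_k))$ is at most $\exp(C_2b_k/\Lambda)$.*

*Proof.* We first show that the projection does not affect $s$. By induction over all iterations, $s\ge-S-1$ and the first variable is at most $1/2$, both before and after projecting. Indeed, a step changes $s$ by at most $1/4$ when $|s|\le S$, and otherwise moves $s$ toward $5$ without passing it. The projection can only raise the first variable to $\theta_k\le1/2$. Since $s\ge-S-1$ means that the first variable is at least $2\ell$, the projection leaves it unchanged in late iterations.

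If $|v|\le1/2$, then (6) gives $U_{k+1}-U_k\le-h+\gamma\sup|W'|\,C_1h=0$.

If $|s|>S$, then $s-5$ is multiplied by $1-hM\ge1/2$, while $t$ changes by at most $C_1h$. So $|v|$ decreases by at least $h(M(S-5)-2C_1)$ and remains above $1/2$. Since $W'\ge1$ on $[1/4,\infty)$, the choice of $S$ gives $U_{k+1}\le U_k$.

In the remaining case, the deterministic part of the step changes $v$ by at most $Ch\le1/8$. So $v$ keeps its sign and stays in the region $1/4\le|v|\le S+3$, where $W''\le-\exp(-S-3)$. By Taylor's theorem and (7),
$$\mathbb E[U_{k+1}-U_k]\le Ch-c\,\mathbb EZ^2,\qquad|U_{k+1}-U_k|\le C(h+|Z|).$$
Use $\exp(y)\le1+y+y^2$ for $|y|\le1$, and choose $\beta$ small. This gives
$$\mathbb E\exp\big(\beta(U_{k+1}-U_k)\big)\le1+C'h-c'\min\{h^2\Lambda/b_k,\ 2^{-10}\}$$
with absolute constants $C',c'>0$. If the minimum is $2^{-10}$, the right-hand side is at most $1$, since $h$ is small. Otherwise, maximizing over $h$ bounds it by $1+(C')^2b_k/(4c'\Lambda)$. ∎

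**Theorem 5.3.** *Fix $L,\Delta,\sigma>0$ and $0\le q\le p$. There is $c>0$ such that, for all sufficiently small $\epsilon$, the instance above satisfies Assumptions 2.1 and 2.2 and has the following property. For every method of the form (5), with probability at least $1-\exp(-c\epsilon^{-2})$, no convex combination of the iterates generated with the first $c\epsilon^{-4-p}$ samples is an $\epsilon$-KKT point.*

*Proof.* Since the margins do not increase, the iterations that are not late come first. In each of them the oracle is exact and $z\ge2$. For $t\in[0,1]$ we then have $\partial_tF\ge-(M-1)-1+\omega'(t)\ge0$. As $C_1h\le1$, it follows that $t\le1$ up to the start of the first late iteration. At that time $U\le C/\ell$.

From then on, Lemma 5.2 shows that $\exp(\beta U_k-C_2\sum_{i<k}b_i/\Lambda)$ is a nonnegative supermartingale. Since $U\ge t$, Ville's inequality bounds the probability that $t$ exceeds $T$ within $N$ samples by
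$$\exp\big(\beta C/\ell+C_2N/\Lambda-\beta T\big).$$
Here $1/\ell$, $T$, and $\Lambda$ are constant multiples of $\epsilon^{-1}$, $\epsilon^{-2}$, and $\epsilon^{-2-p}$, respectively. For $N\le\beta T\Lambda/(4C_2)$ and small $\epsilon$, the bound is at most $\exp(-\beta T/2)$. Lemma 5.1 completes the proof. ∎

This instance has $m=2$, so the factor depending on $m$ in Theorem 3.5 is a constant. For $q=0$ and $p\le4$, the worst-case sample complexity of (5) therefore exceeds that of Algorithm 1 by a factor of order at least $\epsilon^{-p}$.

## 6 Conclusion

We have determined the sample-complexity exponent $\max\{4+q,\,2+p/2\}$ for smooth bound-constrained problems under Assumption 2.2, with the KKT residual (2), logarithmically many bounded variables, and arbitrarily many free variables. An interior-point method attains this exponent, whereas the projected method (5) does not when $q<p$. The optimal dependence on $m$ remains open, as does the exponent for fixed $m$ when $p>4+2q$.
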